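\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the rate of convergence of image classifiers\\[1mm] without convolutions}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
Kohler, Krzy\.zak and Walter showed that, in a hierarchical max-pooling model, least squares classifiers based on convolutional networks have excess risk at most $L_n/\sqrt n$ up to logarithmic factors, where $L_n$ is a power of the sample size $n$ that does not depend on the number $D$ of pixels. We determine how much of this is due to convolution. If grey values are rounded to $\lceil\log_2 n\rceil$ binary places, the best rate of least squares classifiers based on \emph{fully connected} ReLU networks is $\min\{1,(L_n+D)/\sqrt n\}$, up to powers of $\log n$. The lower bound holds for every depth, all widths of at least six and every minimizer, with or without rounding. Thus the image size enters additively, and convolution improves the rate exactly when $D$ exceeds $L_n$. The upper bound rests on a network of constant width and depth about $S$ which performs $S$ look-ups in an arbitrary table of $S^2$ bits. A single look-up already requires about this depth.

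\section{Introduction}

\subsection{Scope of this article}

Kohler, Krzy\.zak and Walter (2020) proved a bound for convolutional image classifiers which depends only logarithmically on the number of pixels. In their Remark 4 they compare it with a bound for fully connected networks in which the number of pixels is a factor, and they suggest that this may explain the advantage of convolutional networks. The suggestion is plausible. The same function has to be evaluated on every window of the image, and a network without shared weights seems to need one copy of it for each window.

Two upper bounds cannot decide the matter, however. In this article we construct fully connected networks that need no such copies. They extend the theorem of Kohler, Krzy\.zak and Walter to networks without convolutions for images up to a certain size. We also prove a lower bound which shows that the theorem extends no further.

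\subsection{Image classification}

An image is an element of $[0,1]^{\{1,\dots,d_1\}\times\{1,\dots,d_2\}}$, which we identify with $[0,1]^D$, where $D=d_1\cdot d_2$. A random image $\bX$ and its label $Y\in\{0,1\}$ have joint distribution $P$ and a posteriori probability $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$. The Bayes classifier $f^*$ is the indicator function of $\{\eta>1/2\}$. A classifier $f_n$ computed from independent copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of $(\bX,Y)$ has the excess risk
\begin{equation}
\label{excess}
\cE_P(f_n)=\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
=\EXP\left\{|2\eta(\bX)-1|\cdot\mathbb{I}_{\{f_n(\bX)\neq f^*(\bX)\}}\right\}.
\end{equation}

\subsection{The hierarchical max-pooling model}

Throughout we fix $l,d^*\in\mathbb N$, $p_1,p_2\geq1$ and $C>0$, and we assume $2^l\leq\min\{d_1,d_2\}$. A \emph{window} is a square of $2^l\times2^l$ adjacent pixels of the image. Repeated division into quadrants turns a window into a tree of squares whose leaves are pixels. The following is the generalized hierarchical max-pooling model of Kohler, Krzy\.zak and Walter (2020).

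\begin{definition}
\textbf{a)} Attach a $(p_1,C)$--smooth function $g_s:\R^4\to[0,1]$ to each square $s$ of the tree which is not a leaf. The value of a leaf is its grey value, and the value of any other square $s$ is $g_s$ applied to the values of its four quadrants. The value of the root is called a hierarchical function of the window.

\noindent
\textbf{b)} $\cP$ is the class of all distributions of $(\bX,Y)$ such that
\[
\eta(\bx)=g(m_1(\bx),\dots,m_{d^*}(\bx)),\qquad
m_a(\bx)=\max_{\text{windows }I}f_a(\bx_I),
\]
with hierarchical functions $f_1,\dots,f_{d^*}$ and a $(p_2,C)$--smooth $g:\R^{d^*}\to[0,1]$.
\end{definition}

Nothing is assumed about the distribution of $\bX$. We set
\[
L_n=\max\left\{n^{\frac{4}{2(2p_1+4)}},\,n^{\frac{d^*}{2(2p_2+d^*)}}\right\},
\quad\text{so that}\quad
\frac{L_n}{\sqrt n}=\max\left\{n^{-\frac{p_1}{2p_1+4}},\,n^{-\frac{p_2}{2p_2+d^*}}\right\}.
\]
By Theorem 1 of that paper, a least squares classifier based on convolutional networks with a depth of order $L_n$ satisfies
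\begin{equation}
\label{cnn}
\cE_P(f_n)\leq c\cdot\sqrt{\log D}\cdot(\log n)^2\cdot\frac{L_n}{\sqrt n}
\qquad(P\in\cP).
\end{equation}

\subsection{Main results}

We show that the counterpart of \eqref{cnn} for fully connected networks, applied to rounded grey values, is
\begin{equation}
\label{rate}
\min\left\{1,\frac{L_n+D}{\sqrt n}\right\}
\end{equation}
up to powers of $\log n$. This rate is attained by networks of constant width (Theorem \ref{th1}), and other choices of depth and widths do not improve it (Theorem \ref{th2}). The main step towards the upper bound is a result of independent interest: a narrow ReLU network can answer many queries to a table at almost the cost of one query (Theorem \ref{th3}).

\subsection{Discussion of related results}

The model and its variants were studied further by Kohler and Langer (2020), Walter (2021), Kohler and Walter (2022) and Kohler, Krzy\.zak and S\"anger (2024), who prove upper bounds for convolutional networks. Kohler and Langer (2021) obtain rates for fully connected networks in composition models, and Petersen and Voigtlaender (2020) transfer approximation rates between the two kinds of networks. In both papers the exponents are free of the dimension, but the multiplicative constants are not.

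The closest lower bounds are due to Li, Zhang and Arora (2021), Wang and Wu (2023) and Lahoti et al.\ (2024). They construct particular tasks on which fully connected networks need more data than convolutional ones, in the first two papers a sample size of order $D^2$. Their proofs use the equivariance of the training algorithm under orthogonal transformations of the input. A least squares estimate need not be equivariant, and rounding destroys this symmetry. Our lower bound uses no symmetry, and it has a matching upper bound for all $n$ and $D$ in a nonparametric model. We know of no earlier result of this kind.

By the bit extraction method of Bartlett, Maiorov and Meir (1998), a network of constant width and depth of order $S$ can retrieve \emph{one} entry from a table of $S^2$ bits. This underlies the fast approximation rates of very deep networks, see Yarotsky (2018) and, for a recent sharp form, Nagler (2026). Repeating it for $S$ entries takes a number of neurons of order $S^2$. That many evaluations of a function can be as cheap as one is known for Boolean circuits as mass production (Uhlig (1974), Paul (1976)). The size of those circuits is roughly that of the table, whereas we can afford only its square root. Our construction borrows the simulation of Turing machines from Siegelmann and Sontag (1995). It also assigns distinct primes to the entries of the table, an idea familiar from private information retrieval (Gentry and Ramzan (2005)).

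Vardi et al.\ (2021) used the communication complexity of set disjointness to bound the total number of neurons of a ReLU network from below. We follow this idea, but need a bound on the product of the depth and the width of the \emph{first} layer. Safran, Reichman and Valiant (2023) showed that this width must be at least $D$ for an accurate approximation of the maximum on $[0,1]^D$. For rounded inputs this is no longer true.

\subsection{Notation}

We write $\log$ for the logarithm to base $2$, $\sigma(u)=\max\{u,0\}$ and $\sat(u)=\sigma(u)-\sigma(u-1)$. The unit vectors of $\R^D$ are $\be_1,\dots,\be_D$. Let $p=q+s$ with an integer $q\geq0$ and $0<s\leq1$. A function is $(p,C)$--smooth if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $s$ and constant $C$.

The letters $c,c_1,c_2,\dots$ denote positive constants depending at most on $l,d^*,p_1,p_2$ and $C$, and $c$ may change from one occurrence to the next. No constant depends on $n$, $d_1$ or $d_2$. We always assume $n\geq32$ and set $b=\lceil\log n\rceil$.

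\subsection{Outline of the paper}

Section \ref{se2} introduces the classifiers, Section \ref{se3} states the three theorems, and Section \ref{se4} contains the proofs.

\section{Fully connected neural network image classifiers}
\label{se2}

For $L\in\mathbb N$ and $\bk=(k_1,\dots,k_L)$ let $\G(L,\bk)$ consist of all functions
\[
h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1,
\]
where $A_r:\R^{k_{r-1}}\to\R^{k_r}$ is affine, $k_0=D$, $k_{L+1}=1$, and $\sigma$ acts on each component. As in Kohler, Krzy\.zak and Walter (2020), the weights are arbitrary real numbers.

Let $Q_n(\bx)$ be the image obtained by replacing each grey value $x$ by $2^{-b}\lfloor2^bx\rfloor$. An image whose grey values have at most $b$ binary places is left unchanged. Let $Q$ be either $Q_n$ or the identity. A \emph{least squares classifier with parameters $(L,\bk,Q)$} is a classifier
\[
f_n(\bx)=\mathbb I_{\{h_n(Q(\bx))\geq1/2\}},
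\]
where $h_n\in\G(L,\bk)$ depends measurably on the data and satisfies
\begin{equation}
\label{lse}
\frac1n\sum_{i=1}^n|Y_i-h_n(Q(\bX_i))|^2\leq
\inf_{h\in\G(L,\bk)}\frac1n\sum_{i=1}^n|Y_i-h(Q(\bX_i))|^2+\frac1{n^2}.
\end{equation}
The term $1/n^2$ ensures that such an $h_n$ exists. All our results hold for every choice of it.

\section{Main results}
\label{se3}

We begin with the upper bound.

\begin{theorem}
\label{th1}
There are an absolute constant $\kappa\geq1$, an integer $c_1\geq6$ and a constant $c_2$ such that the following holds with $L=\lceil c_1\cdot(L_n+D)\cdot(\log n)^\kappa\rceil$.

\noindent
\textbf{a)} Every least squares classifier with $L$ hidden layers of width $c_1$ and $Q=Q_n$ satisfies
\[
\sup_{P\in\cP}\cE_P(f_n)\leq c_2\cdot(\log n)^{\kappa+1}\cdot\frac{L_n+D}{\sqrt n}.
\]
\textbf{b)} If these layers are preceded by $b+1$ layers of width $4D$ and $Q$ is the identity, then
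\[
\sup_{P\in\cP}\cE_P(f_n)\leq c_2\cdot(\log n)^{\kappa+1}\cdot\frac{L_n+D^2}{\sqrt n}.
\]
\end{theorem}

Our second theorem shows that part a) is sharp up to logarithmic factors.

\begin{theorem}
\label{th2}
Let $D\geq d^*$. Let $L\geq1$ and $k_1,\dots,k_L\geq6$ be arbitrary, and let $Q$ be $Q_n$ or the identity. Every least squares classifier with parameters $(L,\bk,Q)$ satisfies
\[
\sup_{P\in\cP}\cE_P(f_n)\geq c_3\cdot\min\left\{1,\frac{L_n+D/\log n}{\sqrt n}\right\},
\]
where $c_3$ does not depend on $L$ and $\bk$.
\end{theorem}

\noindent
\textbf{Remark 1.}
Let $p_1=p_2=p$, $d^*\leq4$ and let $D$ be of order $n^a$. Up to logarithmic factors, the convolutional rate \eqref{cnn} is $n^{-p/(2p+4)}$ for every $a$. The fully connected rate \eqref{rate} is
\[
n^{-\frac p{2p+4}}\ \text{ for }a\leq\tfrac1{p+2},\qquad
n^{a-\frac12}\ \text{ for }\tfrac1{p+2}\leq a\leq\tfrac12,\qquad
1\ \text{ for }a\geq\tfrac12.
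\]
So convolution gains a power of $n$ if and only if $a>1/(p+2)$, that is, if the number of pixels is of larger order than the depth of the convolutional network.

\medskip
\noindent
\textbf{Remark 2.}
Rewriting the convolutional network as a fully connected one gives a width of order $D$, and the usual analysis (Lemma \ref{oracle} below) then leads to $D\cdot L_n/\sqrt n$. Theorem \ref{th1} replaces this product by a sum. The reason is the next result.

\begin{theorem}
\label{th3}
There is an absolute constant $\kappa_0$ with the following property. For every integer $S\geq2$ and every table $(a_1,\dots,a_{S^2})\in\{0,1\}^{S^2}$ there is a ReLU network $h:\R^S\to\R$ with at most $\kappa_0\cdot S\cdot(\log S)^{\kappa_0}$ hidden layers of width at most $\kappa_0$ such that
\[
h(i_1,\dots,i_S)=\sum_{j=1}^Sa_{i_j}\cdot2^{j-1}
\qquad\text{for all }i_1,\dots,i_S\in\{1,\dots,S^2\}.
\]
\end{theorem}

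\noindent
\textbf{Remark 3.}
An architecture which can answer a single query for every table shatters $S^2$ points. With constant width and depth $L$, its VC dimension is $O(L^2\log L)$ by Bartlett et al.\ (2019). Hence the depth in Theorem \ref{th3} would be optimal up to logarithmic factors even for one query.

\medskip
\noindent
\textbf{Remark 4.}
Without rounding, we show that the rate $L_n/\sqrt n$ is attained for $D\leq\sqrt{L_n}$ and lost for $D\geq L_n$, up to logarithmic factors. The range in between remains open. Our networks have very large weights, and like \eqref{cnn} the theorems concern minimizers of the empirical risk rather than the output of gradient descent. We have not tried to optimize $\kappa$.

\section{Proofs}
\label{se4}

\subsection{Auxiliary results}

The three lemmas of this subsection are known or follow quickly from known results. The first is the usual bound for least squares estimates.

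\begin{lemma}
\label{oracle}
Let $W$ be the number of weights and biases of $\G(L,\bk)$. Every least squares classifier with parameters $(L,\bk,Q)$ satisfies
\[
\cE_P(f_n)^2\leq c\cdot\frac{W\cdot L\cdot\log W\cdot\log n}{n}
+8\cdot\inf_{h\in\G(L,\bk)}\int|h(Q(\bx))-\eta(\bx)|^2\,\PROB_{\bX}(d\bx).
\]
\end{lemma}

\begin{pf}
By Bartlett et al.\ (2019), the pseudodimension of $\G(L,\bk)$ is at most $V=c\,WL\log W$. The same then holds for $\mathcal F=\{\sat\circ h\circ Q:h\in\G(L,\bk)\}$. Set
\[
Z=\sup_{f\in\mathcal F}\left\{\int|f-\eta|^2\,d\PROB_{\bX}
-\frac2n\sum_{i=1}^n\left(|f(\bX_i)-Y_i|^2-|\eta(\bX_i)-Y_i|^2\right)\right\}.
\]
Theorem 11.4 of Gy\"orfi et al.\ (2002) gives $\PROB\{Z>u\}\leq14\cdot\mathcal N(u/80)\cdot e^{-un/5136}$, where $\mathcal N$ is the largest empirical $L_1$ covering number of $\mathcal F$ on $n$ points. By their Lemma 9.2 and Theorem 9.4, $\mathcal N(u/80)\leq n^{cV}$ for $u\geq1/n$. Hence $\EXP Z\leq c\,V\log n/n$. Replacing $h_n$ by $\sat\circ h_n$ does not change $f_n$ and does not increase the empirical risk. So \eqref{lse} yields
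\[
\EXP\int|\sat\circ h_n\circ Q-\eta|^2\,d\PROB_{\bX}
\leq\EXP Z+\frac2{n^2}+2\inf_h\int|h\circ Q-\eta|^2\,d\PROB_{\bX}.
\]
By \eqref{excess} and the Cauchy--Schwarz inequality, $\cE_P(f_n)^2$ is at most four times the left-hand side.
\end{pf}

It is convenient to describe narrow networks as \emph{programs}. A program acts on real registers, whose initial contents are affine functions of the input. Each instruction replaces one register by $A$ or by $\sigma(A)$, where $A$ is an affine function of the registers with arbitrary real coefficients. If we store a register $u$ in the two neurons $\sigma(u)$ and $\sigma(-u)$, a program with $\rho$ registers and $T$ instructions becomes a network with $T$ layers of width $2\rho$. Further layers and neurons can be added without changing the output.

Two operations will be used repeatedly. For a bit $e$ and $0\leq u\leq H$, where $H$ is a constant of the program,
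\begin{equation}
\label{gate}
e\cdot u=\sigma(u-H\cdot(1-e)).
\end{equation}
Secondly, we identify a word $w\in\{0,1\}^m$ of known length with the integer $u=\sum_jw_j2^{j-1}$. Its highest bit is read and removed by
\begin{equation}
\label{read}
w_m=\sat(u-2^{m-1}+1),\qquad u\leftarrow u-2^{m-1}w_m.
\end{equation}

\begin{lemma}
\label{turing}
Let $\mathcal M$ be a multitape Turing machine with a fixed number of input and output words, and prescribe lengths of at most $T$ for these words. There is a program with $c_{\mathcal M}$ registers and $c_{\mathcal M}\cdot T$ instructions which computes the outputs from the inputs whenever $\mathcal M$ stops within $T$ steps with outputs of the prescribed lengths. Here $c_{\mathcal M}$ depends only on $\mathcal M$.
\end{lemma}

\begin{pf}
This is the construction of Siegelmann and Sontag (1995). At the price of a constant factor in time, replace each tape by two binary stacks. Store a stack $w_1,w_2,\dots$ as $u=\sum_j(2w_j+1)4^{-j}\in[0,1)$. Then $\sat(4u)$ indicates whether the stack is nonempty, and $\sat(4u-2)$ is its top bit. Popping gives $4u-2\sat(4u-2)-\sat(4u)$, and pushing $e$ gives $(u+2e+1)/4$. The next state and the next stack operations are Boolean functions of boundedly many bits. They can be computed with $1-e$ and $\sigma(e+e'-1)$, and the new stacks are selected by \eqref{gate}. Thus one step takes boundedly many instructions. The inputs are put on stacks by \eqref{read}, and the outputs are popped and summed.
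\end{pf}

An input word of $\mathcal M$ may be a constant of the program, which is loaded by one instruction. We call a running time \emph{quasi-linear} in $m$ if it is at most $m(\log m)^{O(1)}$. On multitape Turing machines, sorting records of equal length, multiplication of integers (Sch\"onhage and Strassen (1971)) and hence division with remainder take quasi-linear time. So does the reduction of an integer modulo each number of a list: one builds the binary tree of partial products level by level and reduces from the root downwards (Borodin and Moenck (1974)). Primality is decidable in time polynomial in the number of digits (Agrawal, Kayal and Saxena (2004)).

For $m\equiv3\pmod4$ consider pairs $(y,z)$ of subsets of $\{1,\dots,m\}$ with $(m+1)/4$ elements each. For $j\in\{0,1\}$ let $\mu_j$ be the uniform distribution on the pairs with $|y\cap z|=j$. We identify subsets with their indicator vectors.

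\begin{lemma}
\label{razborov}
There are absolute constants $\alpha,\zeta\in(0,1)$ such that, for all sufficiently large such $m$, every product set $R=R_1\times R_2$ satisfies $\mu_1(R)\geq\alpha\cdot\mu_0(R)-2^{-\zeta m}$.
\end{lemma}

\begin{pf}
This is the main lemma of Razborov (1992).
\end{pf}

\subsection{Many look-ups in one table}

We will store each row of the table in one weight, as a product of primes. The network forms a single integer linear combination of these weights from which all requested entries can be read by testing divisibility. The difficulty is that a weight sits at a fixed depth, while the work needed for its row depends on the queries. The first lemma below supplies the primes. The second supplies positions for the weights that suit all queries.

\begin{lemma}
\label{primes}
Let $N$ be sufficiently large. There is a list of $\lceil32(\log N)^2\rceil$ integers $t_j\in\{1,\dots,N^4\}$, any two of which differ by more than $N$, such that for every $i\in\{1,\dots,N\}$ one of the numbers $t_j+i$ is prime.
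\end{lemma}

\begin{pf}
Choose the $t_j$ independently and uniformly. By Chebyshev's bound there are at least $N^4/(8\log N)$ primes up to $N^4$. Hence $t_j+i$ is prime with probability at least $1/(16\log N)$, and the probability that some $i$ gets no prime is at most $Ne^{-2\log N}\leq1/N$. Two of the $t_j$ lie within distance $N$ with probability $O((\log N)^4/N^3)$.
\end{pf}

\begin{lemma}
\label{spacing}
Let $S\geq2$ and $K=\lceil2\log S\rceil$. There are injective maps $s_1,\dots,s_K:\{1,\dots,S\}\to\{1,\dots,33S\}$ such that, for every nonempty $R\subseteq\{1,\dots,S\}$, one of the sets $s_j(R)$ contains at least $|R|/2$ points with pairwise distances at least $S/|R|$.
\end{lemma}

\begin{pf}
Choose independent uniformly distributed injections. Fix $j$ and a set $R$ of size $m$, and reveal the values $s_j(r)$, $r\in R$, one at a time. Call a value bad if its distance to an earlier one is less than $S/m$. At each step at least $32S$ values are available, and at most $m\cdot2S/m$ of them are bad. So the conditional probability of a bad value is at most $1/16$, and at least $m/2$ values are bad with probability at most $2^m16^{-m/2}=2^{-m}$. The values that are not bad have the required distances. Therefore all $K$ maps fail for some $R$ with probability at most
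\[
\sum_{m=1}^SS^m2^{-mK}\leq\sum_{m=1}^SS^{-m}<1.
\]
\end{pf}

\begin{pf}[Proof of Theorem \ref{th3}]
By padding the table and the queries we may assume that $S$ is large. The word formed by the binary expansions of $i_1,\dots,i_S$, written with a common length, is a linear function of $(i_1,\dots,i_S)$. We construct a program with boundedly many registers and a number of instructions quasi-linear in $S$ which maps this word to the word $(a_{i_1},\dots,a_{i_S})$.

\emph{In the first step} we encode the table. Apply Lemma \ref{primes} with $N=S^2$, and let $\pi_i$ be the first prime among $t_1+i,t_2+i,\dots$. These primes are distinct and smaller than $2^\beta$, where $\beta=\lceil8\log S\rceil+1$. Given $i$ and the list $(t_j)$, a Turing machine finds $\pi_i$ in time $(\log S)^{O(1)}$. We say that the index $i$ lies in row $\lceil i/S\rceil$, and we set
\[
\theta_r=\prod_{i\text{ in row }r,\ a_i=0}\pi_i\qquad(r=1,\dots,S).
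\]
Let $I_r$ be the set of those indices in row $r$ which occur among $i_1,\dots,i_S$. Define
\begin{equation}
\label{defA}
B_r=\prod_{i\in I_r}\pi_i,\qquad
A=\sum_{r:\,I_r\neq\emptyset}\theta_r\prod_{r'\neq r}B_{r'}.
\end{equation}
Then $A\leq H:=S\cdot2^{2\beta S}$. If $i\in I_r$, then $\pi_i$ divides all summands of $A$ other than the $r$th, and it does not divide $\prod_{r'\neq r}B_{r'}$. Consequently
\begin{equation}
\label{divides}
a_{i_j}=0\quad\Longleftrightarrow\quad\pi_{i_j}\text{ divides }A\qquad(j=1,\dots,S).
\end{equation}

\emph{In the second step} we make a timetable for computing $A$. It has $\lceil3\log S\rceil$ rounds, each round has $K$ passes, and each pass has $34S$ slots. So there are $T=O(S(\log S)^2)$ slots. With the maps of Lemma \ref{spacing}, slot $s_j(r)$ in the $j$th pass of every round gets the label $r$. The labels do not depend on the queries.

Each row with $I_r\neq\emptyset$ is a \emph{job}. It needs $|I_r|$ consecutive slots, the first of which has the label $r$. The lengths of the jobs sum to at most $S$, so a job always ends within the pass in which it starts.

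Suppose that $m$ jobs are pending at the beginning of a round, and let $R$ consist of the $\lceil m/2\rceil$ shortest ones. At least $|R|$ pending jobs are as long as the longest job in $R$, so all jobs in $R$ have length at most $S/|R|$. By Lemma \ref{spacing}, one of the passes can accommodate at least $m/4$ pending jobs without overlap. Since $S\cdot(3/4)^{3\log S}<1$, all jobs are placed if in every round we take a largest non-overlapping family of pending jobs from the best pass.

A Turing machine that receives the queries and the lists $(t_j)$ and $(s_j(r))$ does this in quasi-linear time. It finds the sets $I_r$ by sorting. For each pass, it merges the list of pending jobs with the list $(s_j(r))_r$ and sorts the resulting intervals by their right endpoints. In one scan it then accepts every interval that is disjoint from the last accepted one, which gives a largest disjoint family.

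After a final sorting, the machine writes a control word. For each slot $t$ this word contains a bit $e_t$, which indicates that a job starts there, and a $\beta$-bit number $u_t$. In the slots of job $r$ the numbers $u_t$ run through the primes $\pi_i$, $i\in I_r$. In unused slots $u_t=1$. By Lemma \ref{turing}, a program of the required size computes the control word.

\emph{In the third step} we compute $A$. We initialize three registers by $(U,U',B)=(0,0,1)$ and go through the slots $t=1,\dots,T$, reading the control word by \eqref{read}. If slot $t$ has a label $r$, we first execute
\begin{equation}
\label{start}
(U,U')\leftarrow\big(U+e_tU',\ (1-e_t)U'+e_t\theta_rB\big).
\end{equation}
Then, in every slot, we execute
\begin{equation}
\label{mult}
(U,B)\leftarrow(u_tU,\ u_tB).
\end{equation}
An unused slot changes nothing. The slots of job $r$ together replace the pair $(U+U',B)$ by
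\[
\big((U+U')\cdot B_r+\theta_r\cdot B,\ B\cdot B_r\big).
\]
By induction over the jobs, $U+U'=A$ at the end.

The multiplication by $\theta_r$ in \eqref{start} is an affine instruction, because $\theta_r$ depends only on the table and on the slot. All numbers that occur in \eqref{start} and \eqref{mult} lie in $[0,H]$, so products with bits are given by \eqref{gate}. We carry out \eqref{mult} by Horner's scheme on the $\beta$ bits of $u_t$. Thus this step needs boundedly many registers and $O(\beta T)$ instructions.

\emph{In the last step} a Turing machine receives $A$, which has $O(S\log S)$ bits, together with the list $(t_j)$ and a stored copy of the queries. It computes the primes $\pi_{i_j}$ and the remainders of $A$ modulo these primes in quasi-linear time. By \eqref{divides} it obtains $a_{i_1},\dots,a_{i_S}$. Another application of Lemma \ref{turing} completes the proof.
\end{pf}

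\subsection{An approximation result for fully connected neural networks}

\begin{lemma}
\label{approx}
There is an absolute constant $\kappa\geq1$ such that the following holds. If $D\leq\sqrt n$ and $P\in\cP$, there is a network $h:\R^D\to[0,1]$ with at most $c\cdot(L_n+D)\cdot(\log n)^\kappa$ hidden layers of width at most $c$ which satisfies
\[
\sup_{\bx\in[0,1]^D}|h(Q_n(\bx))-\eta(\bx)|\leq c\cdot\frac{L_n}{\sqrt n}.
\]
\end{lemma}

\begin{pf}
Let $\gamma:\R^d\to[0,1]$ be one of the boundedly many smooth functions in the definition of $\eta$, so that $(d,p)$ is $(4,p_1)$ or $(d^*,p_2)$. Write $p=q+s$ as above. The Taylor polynomial of degree $q$ at a point $z$ differs from $\gamma(u)$ by at most $c\|u-z\|^p$. It is therefore bounded by a constant on the unit ball around $z$, and so its coefficients are bounded by a constant. Since $p\geq1$, it follows that $\gamma$ is Lipschitz continuous with a constant $c$.

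Let $M$ be the smallest power of two with $M^d\geq L_n^2$, and partition $[0,1]^d$ into $M^d$ cubes of side $1/M$. For each cube store the coefficients of the Taylor polynomial at its lowest corner, rounded to $b$ binary places. Let $\Gamma$ be the set of multiples of $2^{-b}$ in $[0,1]$. For $u\in\Gamma^d$ define $\tilde\gamma(u)$ as a point of $\Gamma$ closest to the value at $u$ of the polynomial stored for the cube of $u$. Since $M^{-p}\leq L_n^{-2p/d}\leq n^{-p/(2p+d)}$, we have
\[
|\tilde\gamma(u)-\gamma(u)|\leq c\,(M^{-p}+2^{-b})\leq c\,L_n/\sqrt n\qquad(u\in\Gamma^d).
\]
Define $\tilde\eta:\Gamma^D\to\Gamma$ by replacing every $\gamma$ in the definition of $\eta$ by $\tilde\gamma$. The functions $\gamma$ are Lipschitz continuous, and a maximum is $1$-Lipschitz in the supremum norm. Induction over the levels gives
\[
|\tilde\eta(Q_n(\bx))-\eta(\bx)|\leq c\,L_n/\sqrt n\qquad(\bx\in[0,1]^D).
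\]

It remains to compute $\tilde\eta$ exactly. All stored coefficients together form a table of at most $cL_n^2b$ bits. One evaluation of a function $\tilde\gamma$ needs at most $cb$ consecutive bits of it, and $\tilde\eta$ involves at most $cD$ evaluations. Choose $S=\lceil c(L_n+D)b\rceil$ with $c$ so large that the table has at most $S^2$ bits and at most $S$ bits are requested. Note that $\log S\leq c\log n$.

For $z\in\Gamma^D$, the word $\sum_{j=1}^D2^{(b+1)(j-1)}\cdot2^bz_j$ lists all grey values and is a linear function of $z$. We initialize a register with it. A Turing machine copies each pixel once for every window containing it and sorts the copies by window and position. We then proceed in $l$ stages, from the smallest squares of the tree to the root, treating all windows and all $f_1,\dots,f_{d^*}$ together. In each stage
\begin{itemize}
\item a Turing machine writes the addresses of the bits required for all evaluations of the stage, padded to $S$ addresses,
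\item the program from the proof of Theorem \ref{th3} retrieves these bits, while the current values are kept in another register, and
\item a Turing machine evaluates the polynomials and rounds the results.
\end{itemize}
After that a Turing machine computes the $d^*$ maxima, and one more stage evaluates $\tilde g$. Apart from sorting, these machines only scan lists and do arithmetic on numbers with at most $cb$ bits. They run in time $cS(\log n)^{O(1)}$ with an absolute exponent. Lemma \ref{turing} gives a program of the required size. Finally we multiply its output by $2^{-b}$ and apply $\sat$, so that $h$ takes values in $[0,1]$ on all of $\R^D$.
\end{pf}

\subsection{Proof of Theorem \ref{th1}}

We may assume $D\leq\sqrt n$, because otherwise both bounds are trivial. For $c_1$ large enough, the class in a) contains the network $h$ of Lemma \ref{approx}. It has $W\leq c(D+L)\leq cL$ weights, and $\log W\leq c\log n$. Lemma \ref{oracle} yields
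\[
\cE_P(f_n)^2\leq c\cdot\frac{L^2(\log n)^2}{n}+c\cdot\frac{L_n^2}{n},
\]
which proves a).

For b) we let the additional layers do the rounding. For a grey value $x$, start with $u=2^bx$, and for $i=b,b-1,\dots,0$ replace $u$ by
\[
\sigma(u)-2^i\cdot\sat\left(1+\frac{u-2^i}{\delta}\right).
\]
Including a neuron that carries $x$, this takes four neurons per pixel in each of $b+1$ layers. For fixed $x$ and all sufficiently small $\delta>0$, the factor $\sat(\cdot)$ equals $\mathbb I_{\{u\geq2^i\}}$ in every step. Then $x-2^{-b}u$ is the rounded grey value at the end. Composing with $h$ gives $[0,1]$-valued networks that converge pointwise to $h\circ Q_n$ as $\delta\to0$. By dominated convergence, the infimum in Lemma \ref{oracle} is again at most $cL_n^2/n$. The depth is now at most $2L$, and $W\leq c(D^2\log n+L)$. Both are bounded by $c(L_n+D^2)(\log n)^\kappa$, and Lemma \ref{oracle} gives b). \hfill$\Box$

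\subsection{Lower bounds for large and for small networks}

We first describe the members of $\cP$ that we need. Take an infinitely differentiable function with compact support which equals $u-1/2$ on $[0,1]$, multiply it by a constant $\tau\in(0,1)$, and add $1/2$. Call the result $\lambda$. We choose $\tau$ so small that $|\lambda-1/2|\leq1/4$ and that $\lambda$ is $(p_1,C)$--smooth and $(p_2,C)$--smooth.

Fix a $2\times2$ square of the tree and a $(p_1,C)$--smooth $\gamma:\R^4\to[0,1]$. Attach $\gamma$ to this square. To each larger square containing it attach $\lambda$, applied to the quadrant that contains it, and attach constants to all other squares. This gives
\begin{equation}
\label{member}
m_a(\bx)=\frac12+\tau^{l-1}\left(\max_{\text{windows }I}\gamma(\bx_{I'})-\frac12\right),
\end{equation}
where $I'$ is the chosen square of the window $I$.

The term $L_n/\sqrt n$ in Theorem \ref{th2} is unavoidable for any method. This is a routine application of Assouad's argument, which we include because the constant must not depend on $D$.

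\begin{lemma}
\label{minimax}
If $D\geq d^*$, every classifier satisfies $\sup_{P\in\cP}\cE_P(f_n)\geq c\cdot L_n/\sqrt n$.
\end{lemma}

\begin{pf}
Let $(d,p)$ be $(4,p_1)$ or $(d^*,p_2)$, and set $M=\lfloor n^{1/(2p+d)}\rfloor$ and $V=M^d\leq n$. Divide a cube $\mathcal K\subset\R^d$ of constant side length into $V$ equal subcubes with centres $z_j$. Let $\psi_j$ be rescaled copies of a fixed infinitely differentiable $[0,1]$-valued function, supported in the interiors of the subcubes, with $\psi_j(z_j)=1$. If $\epsilon=cM^{-p}$ with $c$ small enough, all functions
\[
\gamma_J=\frac12-\epsilon+2\epsilon\sum_{j\in J}\psi_j\qquad(J\subseteq\{1,\dots,V\})
\]
are $(p,C)$--smooth and $[0,1]$-valued. We claim that there are images $\bx_1,\dots,\bx_V$ on which the model realizes every pattern $\eta(\bx_j)=1/2\pm\delta$, where $\delta=\tau^l\epsilon$ in the first case and $\delta=\epsilon$ in the second.

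In the first case let $\mathcal K=[1/2,1]^4$, and let $\bx_j$ equal $z_j$ on the pixels $\{1,2\}^2$ and zero elsewhere. Use \eqref{member} with $\gamma_J$ at the corresponding corner of the window, and set $\eta=\lambda(m_1)$. In every other window this square contains a zero and contributes the minimal value $1/2-\epsilon$. This proves the claim.

In the second case choose $d^*$ distinct pixels. Let the $a$th of them range over $[(a-1)/d^*,a/d^*]$, and set all other pixels to zero. Fix a window containing the $a$th pixel. In \eqref{member} let $\gamma$ be $1/2$ plus a small nonnegative smooth bump, supported in the interior of the $a$th interval and applied to the position of that pixel in the window. On these images $m_a$ depends only on the $a$th pixel. Hence $(m_1,\dots,m_{d^*})$ takes all values in a cube $\mathcal K$ of constant side length. Choose the $\bx_j$ as preimages of the $z_j$, and set $g=\gamma_J$.

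Now let $\bX$ be uniformly distributed on the $\bx_j$. Decreasing $c$, we have $\delta\leq\frac14\sqrt{V/n}$. For two patterns that differ in one place, the Kullback--Leibler divergence between the laws of the sample is at most
\[
\frac nV\cdot\frac{(2\delta)^2}{1/4-\delta^2}\leq\frac43.
\]
By Pinsker's inequality their total variation distance is at most $\sqrt{2/3}$. Averaging \eqref{excess} over all patterns gives at least $\delta\cdot(1-\sqrt{2/3})\geq c\,n^{-p/(2p+d)}$.
\end{pf}

For the term involving $D$ we show that a network class either overfits or cannot detect a single bright pixel. We say that $\G(L,\bk)$ \emph{interpolates $V$ images} if there are distinct $\bx_1,\dots,\bx_V\in\{0,1\}^D$ such that for every $v\in[0,1]^V$ some $h\in\G(L,\bk)$ satisfies $\max_j|h(\bx_j)-v_j|\leq1/n$. From now on all grey values belong to $\{0,1/2,1\}$, so $Q$ has no effect.

\begin{lemma}
\label{overfit}
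If $\G(L,\bk)$ interpolates $V$ images, there is a $P\in\cP$ for which every least squares classifier with parameters $(L,\bk,Q)$ satisfies $\cE_P(f_n)\geq c\cdot\min\{1,\sqrt{V/n}\}$.
\end{lemma}

\begin{pf}
We may assume $V\leq n$. Let $\bX$ be uniformly distributed on the $V$ images, and let $\eta$ be the constant $1/2+\delta$ with $\delta=\frac14\sqrt{V/n}$. Let $N_j$ be the number of occurrences of $\bx_j$ in the sample and $\bar Y_j$ the mean of the corresponding labels. Up to a term that does not depend on $h$, the empirical risk is
\[
\frac1n\sum_{j:\,N_j\geq1}N_j\,(h(\bx_j)-\bar Y_j)^2,
\]
and some $h$ makes this at most $1/n^2$. By \eqref{lse}, $N_j(h_n(\bx_j)-\bar Y_j)^2\leq2/n\leq1/16$. Hence $f_n(\bx_j)=0$ whenever $N_j\geq1$ and
\begin{equation}
\label{low}
\bar Y_j\leq\frac12-\frac1{2\sqrt{N_j}}.
\end{equation}

We have $1\leq N_j\leq4n/V$ with probability at least $1-1/e-1/4>1/3$. Condition on such a value $N$ of $N_j$. For fair coins the probability of \eqref{low} is positive for each $N$, and it has a positive limit by the central limit theorem. So it is at least an absolute constant $q_0>0$. If $q$ is its probability under our distribution, the Cauchy--Schwarz inequality applied to the likelihood ratio gives
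\[
q_0^2\leq q\cdot(1-4\delta^2)^{-N}\leq q\cdot e^2,
\]
because $4\delta^2\leq1/4$ and $4\delta^2N\leq1$. Since $f^*=1$, \eqref{excess} yields $\cE_P(f_n)\geq2\delta q_0^2/(3e^2)$.
\end{pf}

\begin{lemma}
\label{capacity}
Let $m\in\mathbb N$ with $3m\leq D$, and let $k_1,\dots,k_L\geq6$.

\noindent
\textbf{a)} If $k_r\geq m^2$ for some $r$, then $\G(L,\bk)$ interpolates $m^2$ images.

\noindent
\textbf{b)} In any case, $\G(L,\bk)$ interpolates at least $m\cdot\min\{m,k_1L/(6b)\}$ images.
\end{lemma}

\begin{pf}
a) On the images $\be_a+\be_{m+i}$ $(1\leq a,i\leq m)$, the number $u=(a-1)m+i$ is a linear function of the image. One neuron per layer carries it to layer $r$, where we compute $\sigma(u-j)$ for $j=0,\dots,m^2-1$. These functions span all functions on $\{1,\dots,m^2\}$. The desired nonnegative function is then carried to the output.

b) We use bit extraction on the weights of the first layer. Set
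\[
A=\min\{m,k_1-1\},\qquad J=\min\big\{m,\max\{1,\lceil(L-2)/b\rceil\}\big\}.
\]
The inner maximum is at least $L/(3b)$, so $AJ\geq\min\{m,k_1L/(6b)\}$. Consider the $AmJ$ images
\[
\be_a+\be_{m+i}+\be_{2m+1+j}\qquad(1\leq a\leq A,\ 1\leq i\leq m,\ 0\leq j<J)
\]
with target values $v_{a,i,j}\in[0,1]$. Let $\Delta(u)=2\sigma(u)-4\sigma(u-1/2)$ be the tent map on $[0,1]$. Its $b$th iterate $\Delta^b$ maps every dyadic interval of length $2^{-b}$ onto $[0,1]$. By backward induction on $j$ we find $\theta_{a,i}\in[0,1]$ with
\[
|\Delta^{jb}(\theta_{a,i})-v_{a,i,j}|\leq2^{-b}\leq1/n\qquad(0\leq j<J).
\]

The first layer contains the neurons $\sigma(\sum_{i'}\theta_{a',i'}x_{m+i'}+x_{a'}-1)$ for $a'=1,\dots,A$. On the image with index $(a,i,j)$ their sum is $u_0=\theta_{a,i}$. One more neuron computes $w=jb$, which is linear in the image. If $L\leq2$, then $J=1$ and we output $u_0$.

If $L\geq3$, then $w\leq L-3$. Write $u_s=\Delta^s(u_0)$. Let layer $s+2$ contain
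\[
\sigma(u_s),\quad\sigma(u_s-1/2),\quad\sigma(w-s),\quad\sigma(s-w).
\]
Then $u_s$, $u_{s+1}$, $w$ and $|w-s|$ are affine functions of this layer. Two further neurons in layer $s+3$ hold $y_s=\sigma(u_s-|w-s|)$ and $y_0+\dots+y_{s-1}$. Since $y_s=0$ for $s\neq w$, the output $y_0+\dots+y_{L-3}$ equals $u_w$.
\end{pf}

The next lemma treats the architectures for which Lemma \ref{capacity} is not strong enough. They may have far more than $m$ neurons.

\begin{lemma}
\label{small}
There are absolute constants $\zeta_0>0$ and $m_0$ such that the following holds for $m\geq m_0$ with $m\equiv3\pmod4$. If $h:\R^m\to\R$ is a ReLU network with widths $k_1,\dots,k_L<m^2$ and $k_1L\leq\zeta_0\,m/\log m$, then
\[
\mu_0\left\{h\Big(\frac{y+z}2\Big)\geq\frac12\right\}
+\mu_1\left\{h\Big(\frac{y+z}2\Big)<\frac12\right\}\geq\frac\alpha2.
\]
\end{lemma}

\begin{pf}
Set $\zeta_0=\zeta/56$ and $k=k_1$. We call a set of the form $\{(y,z):\varphi(y)=\psi(z)\}$, with arbitrary maps $\varphi$ and $\psi$, an \emph{equality set}. We partition $\{h<1/2\}$ into few equality sets and extend Lemma \ref{razborov} to such sets.

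\emph{In the first step} we partition into simplices. The network is a function of the vector $u=A_1((y+z)/2)\in\R^k$. Fix a bounded open box containing all these vectors. Divide it into cells according to the signs in $\{-,0,+\}$ of the arguments of all neurons and of $h-1/2$. Once the signs in the first $r$ layers are fixed, the arguments of the next layer are affine in $u$. Any $w$ affine functions on $\R^k$ have at most $\sum_{i\leq k}2^i\binom wi\leq(2w+1)^k$ sign vectors. So there are at most $(2m^2)^{k(L+1)}$ cells.

Each cell is the relative interior of a polytope which is described, within its affine hull, by at most $Lm^2+1+2k\leq m^3$ inequalities. Barycentric subdivision partitions the cell into relatively open simplices, one for each chain of nonempty faces that ends with the polytope itself. Every face has at most $m^3$ facets. Hence there are at most $m^{3k}$ maximal chains and at most $(2m^3)^k$ simplices.

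\emph{In the second step} we partition into equality sets. A relatively open simplex in $\R^k$ is described by $k+1$ conditions, each of which is a linear equation or a strict linear inequality. In terms of $(y,z)$ they read $\varphi(y)=\psi(z)$ or $\varphi(y)<\psi(z)$, with real-valued $\varphi$ and $\psi$. In an inequality, replace the at most $2^{m+1}$ values of $\varphi$ and $\psi$ by their ranks, written with $m+1$ binary digits. According to the first position $i$ at which the digits differ, $\{\varphi(y)<\psi(z)\}$ is the disjoint union of the $m+1$ equality sets
\[
\big\{(\varphi_1(y),\dots,\varphi_{i-1}(y),\varphi_i(y),1)=(\psi_1(z),\dots,\psi_{i-1}(z),0,\psi_i(z))\big\}.
\]
An intersection of equality sets is an equality set. Thus $\{h<1/2\}$ is a disjoint union of at most
\[
(2m^2)^{k(L+1)}\cdot(2m^3)^k\cdot(m+1)^{k+1}\leq m^{14kL}\leq2^{\zeta m/4}
\]
equality sets.

\emph{In the third step} we apply Lemma \ref{razborov}. Let $E=\{\varphi(y)=\psi(z)\}$, and let $\chi$ map the values of $\varphi$ and $\psi$ independently and uniformly to $\{1,\dots,H\}$, where $H=\lceil2^{\zeta m/2}\rceil$. The set $E'=\{\chi(\varphi(y))=\chi(\psi(z))\}$ contains $E$ and is a disjoint union of $H$ product sets. Therefore $\mu_1(E')\geq\alpha\mu_0(E)-H2^{-\zeta m}$. The expectation of $\mu_1(E')$ is at most $\mu_1(E)+1/H$, and so
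\[
\mu_1(E)\geq\alpha\cdot\mu_0(E)-3\cdot2^{-\zeta m/2}.
\]
Summing over the partition gives
\[
\mu_1\{h<1/2\}\geq\alpha\cdot\big(1-\mu_0\{h\geq1/2\}\big)-3\cdot2^{-\zeta m/4}.
\]
The last term is at most $\alpha/2$ for large $m$, and the assertion follows from $\alpha<1$.
\end{pf}

\subsection{Proof of Theorem \ref{th2}}

In view of Lemma \ref{minimax} it suffices to show
\begin{equation}
\label{goal}
\sup_{P\in\cP}\cE_P(f_n)\geq c\cdot\min\left\{1,\frac{D}{\sqrt n\cdot\log n}\right\}.
\end{equation}
Set $\bar m=\min\{n,D/4^l\}$. If $\bar m<m_0+8$, then $n$ or $D$ is bounded by a constant, and \eqref{goal} follows from Lemma \ref{minimax} because $L_n\geq1$. Otherwise let $m$ be the largest integer with $m\leq\bar m$ and $m\equiv3\pmod4$. Then $m\geq\max\{m_0,\bar m/2\}$ and $3m\leq D$.

Suppose first that $k_r\geq m^2$ for some $r$, or that $k_1L>\zeta_0m/\log m$. By Lemma \ref{capacity} and $m\leq n$, the class $\G(L,\bk)$ interpolates at least $cm^2/(\log n)^2$ images. Lemma \ref{overfit} gives the lower bound $c\min\{1,m/(\sqrt n\log n)\}$. This implies \eqref{goal}, since $\sqrt n\geq\log n$.

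In the remaining case the architecture satisfies the assumptions of Lemma \ref{small}. Call the pixel of a window with the smallest coordinates its corner. There are $(d_1-2^l+1)(d_2-2^l+1)\geq D/4^l\geq m$ corners. In \eqref{member} let $\gamma$ be $\lambda-\tau/4$ applied to the corner, and set $\eta=\lambda(m_1)$. Then
\[
\eta(\bx)=\frac12+\tau^{l+1}\left(\max_{\text{corners }j}x_j-\frac34\right).
\]
Draw $(y,z)$ from $(\mu_0+\mu_1)/2$, and let $\bX$ equal $(y+z)/2$ on $m$ fixed corners and zero elsewhere. The maximum above is $1/2$ under $\mu_0$ and $1$ under $\mu_1$. Hence $f^*(\bX)=j$ under $\mu_j$, and $|2\eta(\bX)-1|=\tau^{l+1}/2$. By Lemma \ref{small}, the classifier defined by any $h\in\G(L,\bk)$ differs from $f^*(\bX)$ with probability at least $\alpha/4$. So \eqref{excess} gives $\cE_P(f_n)\geq\alpha\tau^{l+1}/8$, which proves \eqref{goal}. \hfill$\Box$

\end{document}
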